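\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[UKenglish]{babel}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{eg}{Example}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\es}{\varnothing}
\newcommand{\ext}{\mathcal{E}}

\begin{document}

\title{An Exact Argumentation Semantics for Finite Prioritised Default Theories with Partial Order Priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We represent Brewka's prioritised default logic (PDL) in ASPIC$^+$, for consistent facts and finitely many closed normal defaults under an arbitrary partial order. We first refute the representation theorem that Young, Modgil and Rodrigues stated for this setting. Keeping their arguments and attacks, we then define a total preorder on arguments under which the PDL extensions correspond bijectively to the stable extensions, every preferred extension is stable, and every complete extension satisfies the Caminada--Amgoud postulates. Under a second preference, the grounded extension is moreover the intersection of the stable extensions. Both preferences need only polynomially many entailment tests, but they consult defaults outside the two arguments compared. We determine exactly which finite priority orders allow this to be avoided under stable semantics. Finally, we give a countable theory whose transfinitely generated extensions no countable argumentation framework represents under stable, preferred or complete semantics.
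\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

An argumentation semantics for a nonmonotonic logic explains each inference of the logic as the outcome of a dispute. Dung \cite{Dung95} gave such a semantics for Reiter's default logic \cite{Reiter80}. When defaults carry priorities, the usual tool is ASPIC$^+$ \cite{MP13}, in which a preference between arguments decides whether an attack succeeds. The task is then to find a preference under which the acceptable sets of arguments reproduce the extensions of the logic.

Brewka's prioritised default logic (PDL) \cite{Brewka94} has been a test case for this programme. It linearises the priority and repeatedly applies the greatest active default. Young, Modgil and Rodrigues \cite{YMR} translated PDL into ASPIC$^+$ and stated a representation theorem for partial order priorities under stable semantics. They left open whether their preference is reasonable in the sense of ASPIC$^+$, and whether all complete extensions satisfy the rationality postulates of \cite{CA07}. Later work has concentrated on total and modular orders \cite{Liao19,PS24,Chen23,Pardo25}. For modular orders, Pardo, Yu, Chen and van der Torre \cite{Pardo25} define an attack relation from the PDL extensions, prove that each PDL extension is a stable belief set under it, and prove an impossibility theorem for the axioms of \cite{Dung16}.

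This paper settles the representation problem for all partial orders on finitely many closed normal defaults, with consistent facts. The theorem of \cite{YMR} turns out to be false, and no rearrangement of the rules repairs it. The difficulty is that two conflicts may each be resolved by some linearisation, although no single linearisation resolves both in that way. We overcome this by ranking an argument according to how much of Brewka's construction it carries out. This gives an exact correspondence under both stable and preferred semantics, and the new preference has both properties that were left open in \cite{YMR}.

Section \ref{sec:background} recalls PDL and ASPIC$^+$, and Section \ref{sec:failure} gives the counterexamples. Section \ref{sec:rep} proves the representation theorem (Theorem \ref{thm:main}) and a variant that also determines the grounded extension (Theorem \ref{thm:anchored}). Section \ref{sec:limits} shows how far these results can be pushed. It classifies the finite priority orders that admit an exact context-independent preference (Theorem \ref{thm:classification}), and shows that finiteness cannot be dropped (Theorem \ref{thm:infinite}). Section \ref{sec:conclusions} discusses related and future work.

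\section{Background}\label{sec:background}

\subsection{Notation}

We work with sentences of first order logic, over a signature with infinitely many propositional atoms. Deductive closure is $Th$ and set difference is $-$. We put $\overline{\phi}:=\psi$ if $\phi$ has the form $\neg\psi$, and $\overline{\phi}:=\neg\phi$ otherwise. A sequence also stands for the set of its entries. In every order, greater means more preferred.

\subsection{Brewka's Prioritised Default Logic}

A \emph{prioritised default theory} (PDT) is a triple $T=\ang{D,W,<}$, where $W$ is a consistent set of sentences (the \emph{facts}), $D$ is a set of closed normal defaults, and $<$ is a strict partial order on $D$. Except in Section \ref{sec:infinite}, $D$ is finite, and $N:=|D|$. We write the default $d=\frac{\theta:\phi}{\phi}$ as $\theta\Rightarrow\phi$, with $ante(d):=\theta$ and $cons(d):=\phi$. It is \emph{prerequisite-free} iff $\theta$ is $\top$. For $X\subseteq D$ let
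\[
Cn(X):=Th\big(W\cup\set{cons(d)\mid d\in X}\big).
\]
A default $d$ is \emph{active at $X$} iff $Cn(X)$ contains $ante(d)$ but contains neither $cons(d)$ nor $\neg cons(d)$.

Each linearisation $<^+$ of $<$ determines a sequence $\tau=(d_1,\ldots,d_m)$, in which $d_i$ is the $<^+$-greatest default active at $\set{d_1,\ldots,d_{i-1}}$, and which stops when no default is active. We call $\tau$ a \emph{terminal run}, and say that it \emph{generates} the \emph{extension} $Cn(\tau)$ of $T$. A \emph{run} is a prefix of a terminal run. The entries of a run are distinct, and extensions are consistent.

As in \cite{YMR}, the \emph{non-blocked defaults} of a deductively closed set $E$ are
\[
NBD(E):=\set{d\in D\mid ante(d)\in E,\ \neg cons(d)\notin E}.
\]

\subsection{The ASPIC$^+$ Instantiation}

We use the instantiation of \cite[Section 3.1]{YMR}, taking all classically valid inferences as strict rules. The \emph{arguments} of $T$ are the finite trees built as follows.
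\begin{enumerate}
\item If $\theta\in W$, then $[\theta]$ is an argument with conclusion $\theta$.
\item If $n\geq0$ and the conclusions of $A_1,\ldots,A_n$ entail $\psi$, then $[A_1,\ldots,A_n\to\psi]$ is an argument with conclusion $\psi$.
\item If $d=(\theta\Rightarrow\phi)\in D$ and $A$ concludes $\theta$, then $[A\Rightarrow\phi]$ is an argument with conclusion $\phi$ and \emph{top rule} $d$.\footnote{Thus a prerequisite-free default is applied to an argument for $\top$. This follows the formal definitions of \cite{YMR}, whose examples omit the $\top$. Our positive results use this convention. The counterexamples of Section \ref{sec:failure} hold with or without it.}
\end{enumerate}
We write $Conc(A)$ for the conclusion of $A$, $Conc(S)$ for the set of conclusions of a set $S$, and $DR(A)$ for the set of defaults used in $A$. An argument is \emph{strict} iff $DR(A)=\es$, and \emph{defeasible} otherwise. Let $Args(X):=\set{A\mid DR(A)\subseteq X}$.

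We call an argument of the third kind a \emph{link}. The \emph{links of $A$} are its subarguments that are links, possibly including $A$. Its \emph{last links} are those reached from the root through strict rules only, so a link is its own unique last link. By induction, $Conc(A)$ follows from $W$ and the conclusions of the last links of $A$. In particular, $Conc(A)\in Cn(DR(A))$.

An argument $A$ \emph{attacks $B$ on $L$} iff $L$ is a link of $B$ and $Conc(A)=\overline{Conc(L)}$. A \emph{preference} is an asymmetric relation $\prec$ on arguments. Given $\prec$, $A$ \emph{defeats} $B$ iff $A$ attacks $B$ on some $L$ with $A\not\prec L$.

A set $S$ of arguments is \emph{conflict-free} iff no member defeats a member. It \emph{defends} $A$ iff every defeater of $A$ is defeated by a member of $S$. A conflict-free set is a \emph{complete extension} iff it consists of exactly the arguments it defends, and a \emph{stable extension} iff it defeats every argument outside it. The maximal complete extensions are \emph{preferred} and the least is \emph{grounded}. Stable extensions are preferred, and each complete extension lies in a preferred one \cite{Dung95}.

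We call $\prec$ \emph{exact for $T$} iff the sets $Conc(S)$, for $S$ stable, are precisely the extensions of $T$. The \emph{rationality postulates} \cite{CA07} require of a complete extension $S$ that it be closed under subarguments and that $Conc(S)$ be deductively closed and consistent.

\subsection{Basic Properties}

The following facts are routine, and versions of most of them occur in \cite{MP13,YMR}. We prove them so that nothing below depends on the results of \cite{YMR}.

\begin{lem}\label{lem:closure}
Let $S$ be a complete extension under any preference.
\begin{enumerate}
\item An argument is in $S$ iff all of its links are. Hence $S$ contains the strict arguments and is closed under subarguments and strict rules, and $Conc(S)$ is deductively closed.
\item If $S$ is stable and $E:=Conc(S)$ is consistent, then $S=Args(NBD(E))$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) The defeaters of an argument are exactly the defeaters of its links. Deductive closure then follows by compactness.

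(2) A default used in $S$ has its antecedent and consequent in $E$ by (1), so it belongs to $NBD(E)$. Conversely, if $A\notin S$ then $S$ attacks $A$. So $\neg cons(d)\in E$ for some $d\in DR(A)$, and $A\notin Args(NBD(E))$.
\end{proof}

We need two ways of building arguments. First, let $C$ have links $L_1,\ldots,L_k$ and let $\psi\in Cn(DR(C))$. By compactness we can choose facts $w_1,\ldots,w_l$ such that
\[
C\ang{\psi}:=[C,L_1,\ldots,L_k,[w_1],\ldots,[w_l]\to\psi]
\]
is an argument. It has the same links as $C$.

Second, let $\sigma=(d_1,\ldots,d_k)$ be a sequence of distinct defaults such that $ante(d_i)\in Cn(\set{d_1,\ldots,d_{i-1}})$ for each $i$. Define
\begin{equation}\label{eq:canonical}
C_{()}:=[\to\top],\qquad
C_{(d_1,\ldots,d_i)}:=\big[C_{(d_1,\ldots,d_{i-1})}\ang{ante(d_i)}\Rightarrow cons(d_i)\big].
\end{equation}
Then $DR(C_\sigma)=\sigma$, and the links of $C_\sigma$ are the $C_{\sigma'}$ for the nonempty prefixes $\sigma'$ of $\sigma$.

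\begin{lem}\label{lem:extension}
Let $E$ be an extension of $T$. Put $R:=NBD(E)$ and $\ext_E:=Args(R)$.
\begin{enumerate}
\item Every terminal run generating $E$ lies in $R$, and $Cn(R)=E=Conc(\ext_E)$. Each $\psi\in E$ is the conclusion of some $A$ with $DR(A)=R$.
\item No member of $\ext_E$ attacks a member of $\ext_E$.
\item Let $B\notin\ext_E$, and let $L$ be a minimal subargument of $B$ outside $\ext_E$. Then $L$ is a link, its top rule $d$ satisfies $DR(L)-R=\set{d}$, and $\overline{cons(d)}\in E$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) Let $\tau$ generate $E$. Each default in $\tau$ has its antecedent and consequent in the consistent set $E$, so $\tau\subseteq R$. No $d\in R$ is active at $\tau$, so $cons(d)\in E$. Hence $Cn(R)=E$ and $Conc(\ext_E)\subseteq E$. Let $\sigma$ list $\tau$ and then the rest of $R$. For $\psi\in E$, take $A:=C_\sigma\ang{\psi}$.

(2) Such an attack would put $\neg cons(d)$ in $E$ for some $d\in R$.

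(3) By minimality, $L=[A\Rightarrow cons(d)]$ with $A\in\ext_E$ and $d\notin R$. By (1), $ante(d)\in E$, and therefore $\neg cons(d)\in E$.
\end{proof}

\section{Why the Structure-Preference Order Fails}\label{sec:failure}

The preference of \cite{YMR} first rearranges $<$ into an order $<_{SP}$. For total $<$, one repeatedly selects the greatest remaining default whose antecedent is derivable using the defaults already selected, and ranks earlier selections higher. For partial $<$, one intersects the results over all linearisations. One then sets
\begin{equation}\label{eq:SP}
A\prec_{SP}B\iff\big(\exists x\in DR(A)-DR(B)\big)\big(\forall y\in DR(B)-DR(A)\big)\ x<_{SP}y.
\end{equation}
Theorem 4.11 of \cite{YMR} asserts that $\prec_{SP}$ is exact for every PDT.

\begin{eg}\label{eg:two_plus_two}
Let $T_1$ have no facts and the defaults
\[
x_1:=(\top\Rightarrow p),\quad y_1:=(\top\Rightarrow\neg p),\quad
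x_2:=(\top\Rightarrow q),\quad y_2:=(\top\Rightarrow\neg q),
\]
whose only priorities are $x_1<y_2$ and $x_2<y_1$. The linearisation $x_2<^+y_1<^+x_1<^+y_2$ gives the extension $Th(\set{p,\neg q})$. By symmetry, $Th(\set{\neg p,q})$ is an extension. Every terminal run begins with $y_1$ or $y_2$, so $Th(\set{p,q})$ is not an extension.
\end{eg}

Call a preference \emph{monotone} iff $A\prec B$, $DR(A)\subseteq DR(A')$ and $DR(B')\subseteq DR(B)$ together imply $A'\prec B'$. Equation \ref{eq:SP} gives a monotone preference whatever order is used in place of $<_{SP}$, since the witness $x$ for $(A,B)$ also serves for $(A',B')$.

\begin{thm}\label{thm:monotone}
No monotone preference is exact for $T_1$. In particular, \cite[Theorem 4.11]{YMR} is false.
\end{thm}
\begin{proof}
Suppose $\prec$ is monotone and exact. By Lemma \ref{lem:closure}, $Args(\set{x_1,y_2})$ is stable, so some member $A$ defeats $Y:=[[\to\top]\Rightarrow\neg p]$. Then $A\not\prec Y$, and $x_1\in DR(A)$ because $A$ concludes $p$.

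Let $X:=[[\to\top]\Rightarrow p]$. If $X\prec L$ for a link $L$ with top rule $y_1$, monotonicity would give $A\prec Y$. Hence $X$ defeats every argument that uses $y_1$. Symmetrically, $[[\to\top]\Rightarrow q]$ defeats every argument that uses $y_2$. The set $Args(\set{x_1,x_2})$ has no internal attacks, so it is stable. Its conclusions form $Th(\set{p,q})$, which is not an extension of $T_1$.
\end{proof}

The special case for total orders \cite[Theorem 3.14]{YMR} also fails, because $<_{SP}$ lets blocked defaults supply antecedents.

\begin{eg}\label{eg:total}
Let $W:=\set{\neg z}$ and let $d_1<d_2<d_3<d_4<d_5$ be, respectively,
\[
\top\Rightarrow c,\qquad\top\Rightarrow q,\qquad c\Rightarrow p,\qquad c\Rightarrow\neg(p\wedge q),\qquad\top\Rightarrow z.
\]
The terminal run is $(d_2,d_1,d_4)$, and its extension $E$ has $NBD(E)=\set{d_1,d_2,d_4}$. The rearrangement selects $d_5$ first. After that every sentence is derivable, so $<_{SP}$ equals $<$.

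Consider $B:=[[[\to\top]\Rightarrow c]\Rightarrow p]\notin\ext_E$. An attacker $A\in\ext_E$ of $B$ must conclude $\neg p$, and so must use $d_2$. As $DR(B)-DR(A)=\set{d_3}$ and $d_2<d_3$, we have $A\prec_{SP}B$. Thus $\ext_E$ is not stable. By Lemma \ref{lem:closure}, no stable extension has conclusion set $E$.
\end{eg}

\section{From PDL to ASPIC$^+$ with Partial Order Priorities}\label{sec:rep}

Fix a PDT $T$. Theorem \ref{thm:monotone} suggests that using more defaults must sometimes strengthen an argument. In Example \ref{eg:two_plus_two}, one may adopt $p$ against $\neg p$ after adopting $\neg q$, but not before. We therefore record the order in which an argument uses its defaults.

\subsection{The Progress Preference}

The \emph{level} of $d\in DR(A)$ in $A$ is the greatest distance from the root of $A$ to a node at which $d$ is applied. We say that $A$ \emph{follows} $(d_1,\ldots,d_k)$ iff $DR(A)=\set{d_1,\ldots,d_k}$ and the levels of $d_1,\ldots,d_k$ strictly decrease. In other words, reading $A$ from its deepest nodes to its root, we first meet its defaults in this order. An argument follows at most one sequence.

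Passing from $C$ to $C\ang{\psi}$ raises every level by one, so $C\ang{\psi}$ follows any sequence that $C$ follows. By induction, $C_\sigma$ follows $\sigma$.

The \emph{value} of a run $\sigma$ is
\[
val(\sigma):=\begin{cases}N&\text{if $\sigma$ is terminal,}\\|\sigma|&\text{otherwise.}\end{cases}
\]
If $\sigma$ is a proper prefix of a run $\sigma'$, then $\sigma$ is not terminal, so
\begin{equation}\label{eq:increase}
val(\sigma)=|\sigma|<|\sigma'|\leq val(\sigma').
\end{equation}
For a link $L$, put $val(L):=val(\sigma)$ if $L$ follows a run $\sigma$, and $val(L):=0$ if it follows no run. The \emph{rank} of an argument is
\[
\rho(A):=\min\set{val(L)\mid L\text{ is a last link of }A},\qquad\min\es:=\infty.
\]
Strict arguments have rank $\infty$, and defeasible arguments have rank at most $N$. The \emph{progress preference} is the strict part $\prec_P$ of the total preorder
\[
A\precsim_PB\iff\rho(A)\leq\rho(B).
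\]
This has the shape of the elitist last-link principle \cite{MP13}. The difference is that a last link is valued by the run it follows, instead of by the priority of its top rule. No linearisation is chosen in the definition, and none need be enumerated to evaluate it.

\begin{lem}\label{lem:compute}
Given an oracle for entailment from $W$ together with finitely many sentences, one can decide in polynomial time whether an argument follows a run, and whether that run is terminal. Hence $\prec_P$ is decidable in time polynomial in the sizes of $D$ and of the two arguments, with this oracle.
\end{lem}
\begin{proof}
Compute the levels, and hence the sequence $(d_1,\ldots,d_k)$ that is followed, if there is one. At most $3N(N+1)$ entailment tests give the active defaults at all of its prefixes. The sequence is a run iff each $d_i$ is active at $\set{d_1,\ldots,d_{i-1}}$ and some linearisation of $<$ contains all the pairs $(e,d_i)$ with $e\neq d_i$ active at $\set{d_1,\ldots,d_{i-1}}$. The latter holds iff adding these pairs to $<$ creates no cycle. The run is terminal iff no default is active at its end.
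\end{proof}

We next check the conditions that ASPIC$^+$ places on preferences \cite{MP13,MP18}. A \emph{strict continuation} of $\set{A_1,\ldots,A_n}$ is an argument obtained by applying strict rules only to $A_1,\ldots,A_n$, each of which is used, and to strict arguments.\footnote{This is the structural reading of the notion. The ``strict extensions'' of \cite{YMR} are specified by their sets of rules alone, and our preferences are not invariant under that wider notion. We prove the rationality postulates directly, so they do not depend on this distinction.} As there are no ordinary premises, a preference is \emph{reasonable} iff it satisfies the following.
\begin{itemize}
\item[(R1)] If $A$ is strict, then $B\prec A$ for all defeasible $B$, and $A\not\prec B$ for all $B$.
\item[(R2)] If $A'$ is a strict continuation of $\set{A}$, then $A\not\prec B$ implies $A'\not\prec B$, and $B\not\prec A$ implies $B\not\prec A'$.
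\item[(R3)] If $n\geq1$ and each $A_i'$ is a strict continuation of $\set{A_j\mid j\leq n,\ j\neq i}$, then $A'_i\not\prec A_i$ for some $i\leq n$.
\end{itemize}

\begin{lem}\label{lem:reasonable}
The preference $\prec_P$ is reasonable.
\end{lem}
\begin{proof}
(R1) is immediate. A strict continuation of a set of arguments has as its rank the minimum of their ranks. This gives (R2). It also gives (R3), by choosing $i$ with $\rho(A_i)$ least.
\end{proof}

\subsection{The Representation Theorem}

The first step is the usual consistency argument of ASPIC$^+$ \cite{MP13}.

\begin{lem}\label{lem:consistent}
If $S$ is a complete extension under $\prec_P$, then $Conc(S)$ is consistent.
\end{lem}
\begin{proof}
Suppose not. By Lemma \ref{lem:closure} and compactness, there is a minimal finite set of links $L_1,\ldots,L_n\in S$ whose conclusions are inconsistent with $W$. We have $n\geq1$, and we may suppose that $L_1$ has least rank among them. For suitable facts $w_j$,
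\[
A:=[L_2,\ldots,L_n,[w_1],\ldots,[w_l]\to\overline{Conc(L_1)}]
\]
is an argument. It lies in $S$ by Lemma \ref{lem:closure}, and $\rho(A)\geq\rho(L_1)$. So $A$ defeats $L_1$, although $S$ is conflict-free.
\end{proof}

The second step equips each extension of $T$ with arguments whose attacks always succeed.

\begin{lem}\label{lem:champion}
Let the terminal run $\tau=(d_1,\ldots,d_m)$ generate $E$, and let $B\notin\ext_E$. There is some $K\in\ext_E$ that defeats $B$ under $\prec_P$, and each of whose links follows a prefix of $\tau$.
\end{lem}
\begin{proof}
For $i\leq m$ put $L_i:=[C_\tau\ang{ante(d_i)}\Rightarrow cons(d_i)]$. Compared with $C_\tau$, every level rises by two, because the additional application of $d_i$ at the root does not affect a greatest distance. So $L_i$ follows $\tau$ and has value $N$.

By Lemma \ref{lem:extension}, $B$ has a link $L$ with $\overline{Conc(L)}\in E=Cn(\tau)$. For suitable facts $w_j$ we can therefore form
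\[
K:=[L_1,\ldots,L_m,[w_1],\ldots,[w_l]\to\overline{Conc(L)}].
\]
Then $K\in\ext_E$ and $\rho(K)\geq N\geq\rho(L)$, so $K$ defeats $B$. The links of $K$ are the $L_i$ and the $C_\sigma$ for the nonempty prefixes $\sigma$ of $\tau$.
\end{proof}

\begin{thm}\label{thm:main}
(The Representation Theorem) Let $T$ be a finite PDT, with any strict partial order as its priority. The following hold under $\prec_P$.
\begin{enumerate}
\item The map $E\mapsto\ext_E$ is a bijection from the extensions of $T$ to the stable extensions, and its inverse is $Conc$.
\item Every preferred extension is stable.
\item Every complete extension satisfies the rationality postulates.
\item If $T$ has only one extension $E$, as it does when $<$ is total, then $\ext_E$ is the only complete extension.
\end{enumerate}
\end{thm}
\begin{proof}
\textbf{Parts 1 and 2.} For each extension $E$, Lemmas \ref{lem:extension} and \ref{lem:champion} show that $\ext_E$ is stable and that $Conc(\ext_E)=E$. It suffices to prove that every complete extension $S$ lies in some $\ext_E$. A preferred $S$, and in particular a stable $S$, then equals $\ext_E$ by maximality.

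Among the empty run and the runs followed by links in $S$, choose a run $\sigma$ of greatest value. As $S$ is closed under subarguments:
\begin{itemize}
\item[(a)] $cons(d)\in Conc(S)$ for every $d\in\sigma$;
\item[(b)] $\rho(A)\leq val(\sigma)$ for every defeasible $A\in S$.
\end{itemize}
Extend $\sigma$ to a terminal run $\tau$, and put $E:=Cn(\tau)$. Suppose that $B\in S-\ext_E$, and take $K$ from Lemma \ref{lem:champion}. Since $S$ defends $B$, some $A\in S$ attacks $K$ on a link $L$ with $\rho(A)\geq\rho(L)$. Let $d$ be the top rule of $L$, so that $Conc(A)=\overline{cons(d)}$.

By (a) and Lemma \ref{lem:consistent}, $d\notin\sigma$. The prefix of $\tau$ that $L$ follows contains $d$, so it properly extends $\sigma$. Equation \ref{eq:increase} gives $\rho(A)\geq\rho(L)>val(\sigma)$. By (b), $A$ is strict. But then $A$ and $K$ both lie in $\ext_E$, contrary to Lemma \ref{lem:extension}(2). Hence $S\subseteq\ext_E$.

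\textbf{Part 3.} This follows from Lemmas \ref{lem:closure} and \ref{lem:consistent}.

\textbf{Part 4.} Every run now lies in $NBD(E)$. The last links of an argument of positive rank all follow runs, so every such argument lies in $\ext_E$. The links of an argument $K$ from Lemma \ref{lem:champion} follow nonempty runs and so have positive rank. A defeater of $K$ would thus lie in $\ext_E$, which Lemma \ref{lem:extension}(2) forbids.

So these arguments $K$ are undefeated and belong to every complete extension $S$. Hence $S$ defeats everything outside $\ext_E$. As $S$ is conflict-free, $S\subseteq\ext_E$. All defeaters of members of $\ext_E$ lie outside $\ext_E$, so $S$ defends every member of $\ext_E$. Therefore $S=\ext_E$.
\end{proof}

\begin{eg}
(Example \ref{eg:two_plus_two} continued) The link $Y=[[\to\top]\Rightarrow\neg p]$ follows the run $(y_1)$ and has rank $1$. No nonempty run lies in $\set{x_1,x_2}$, so the defeasible members of $Args(\set{x_1,x_2})$ have rank $0$. None of them defeats $Y$, and the unwanted stable extension disappears. On the other hand, $C_{(y_2,x_1)}$ adopts $\neg q$ before concluding $p$. It follows a terminal run, has rank $4$, and defeats $Y$.
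\end{eg}

\subsection{Grounded and Complete Semantics}

When $T$ has several extensions, Theorem \ref{thm:main} does not identify the grounded extension. We can make it as large as possible, at the price of giving up totality and choosing one linearisation.

Fix a linearisation of $<$. Let $\tau_0$ be its terminal run, $E_0:=Cn(\tau_0)$ and $\ext_0:=\ext_{E_0}$. Call an argument \emph{certified} iff it follows a terminal run of $T$. The \emph{anchored preference} puts $A\prec_0B$ iff
\begin{itemize}
\item[(i)] $A$ is defeasible and $B$ is strict, or
\item[(ii)] $B\in\ext_0$, while $A$ is neither in $\ext_0$ nor certified.
\end{itemize}
Thus the reference extension stands unless an opponent displays a complete alternative construction.

\begin{lem}
The relation $\prec_0$ is a reasonable strict partial order. It is decidable in polynomial time with the oracle of Lemma \ref{lem:compute}.
\end{lem}
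\begin{proof}
Strict arguments lie in $\ext_0$, so $A\prec_0B$ implies that $A$ is defeasible and $B\in\ext_0$. Irreflexivity and (R1) are clear. If $A\prec_0B\prec_0C$, then $B\in\ext_0$, so the second comparison holds by (i). Hence $C$ is strict and $A\prec_0C$.

A strict continuation of $\set{A}$ has the same defaults as $A$ and shifts all levels by the same amount, which gives (R2). For (R3), suppose that $A'_i\prec_0A_i$ for all $i$. Then all $A_i$, and hence all $A'_i$, lie in $\ext_0$. So every comparison holds by (i), and all $A_i$ are strict. But then all $A'_i$ are strict, contrary to (i).

Finally, $\tau_0$ and $NBD(E_0)$ are found with $O(N^2)$ entailment tests, and Lemma \ref{lem:compute} decides certification.
\end{proof}

\begin{thm}\label{thm:anchored}
Let $T$ be a finite PDT. All four parts of Theorem \ref{thm:main} hold under $\prec_0$. Moreover, every complete extension is the intersection of a nonempty family of stable extensions, and the grounded extension is the intersection of all of them. In particular, the stable, preferred and grounded extensions do not depend on the chosen linearisation.
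\end{thm}
\begin{proof}
We use three observations.
\begin{itemize}
\item[(a)] If $C$ follows a terminal run generating $E$, then $C\in\ext_E$. This is Lemma \ref{lem:extension}(1).
\item[(b)] For such $C$, every $B\notin\ext_E$ is defeated by some $C\ang{\psi}$ with $\psi\in E$. Indeed, some $C\ang{\psi}$ attacks $B$ by Lemma \ref{lem:extension}(3). It is certified, so it is not $\prec_0$-below any link.
\item[(c)] Every defeater of a member of $\ext_0$ is certified. Indeed, it lies outside $\ext_0$ by Lemma \ref{lem:extension}(2), and clause (ii) must fail.
\end{itemize}
Taking $C=C_\tau$ in (b) shows that every $\ext_E$ is stable. Now let $S$ be complete.

Suppose first that $S$ contains a certified $C$, following a run that generates $E$. Then $S$ contains every $C\ang{\psi}$, so it defeats everything outside $\ext_E$. As at the end of the proof of Theorem \ref{thm:main}, $S=\ext_E$.

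Suppose next that $S$ contains no certified argument. Let $\mathcal X$ consist of the extensions $Cn(\tau)$ such that $\tau$ is terminal and some argument following $\tau$ is not defeated by $S$. By (c), $S$ does not defeat $C_{\tau_0}$, so $E_0\in\mathcal X$. We show that $S=\bigcap_{E\in\mathcal X}\ext_E$.

Let $E\in\mathcal X$, with witness $C$. The arguments $C\ang{\psi}$ have the same links as $C$, so $S$ defeats none of them. As $S$ defends its members, no $C\ang{\psi}$ defeats a member of $S$. By (b), $S\subseteq\ext_E$.

Conversely, let $B\in\bigcap_{E\in\mathcal X}\ext_E$, and let $A$ defeat $B$. By (c), $A$ follows a terminal run, generating some $E'$. By (a) and Lemma \ref{lem:extension}(2), $B\notin\ext_{E'}$. Hence $E'\notin\mathcal X$, so $S$ defeats $A$. Thus $S$ defends $B$, and $B\in S$.

Every complete extension is therefore an intersection of one or more sets $\ext_E$. Together with Lemma \ref{lem:closure}, this gives the four parts of Theorem \ref{thm:main}. Finally, an argument lying in every $\ext_E$ is undefeated, by (c), (a) and Lemma \ref{lem:extension}(2). So it belongs to the grounded extension, which in turn lies in every $\ext_E$.
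\end{proof}

\subsection{Summary}

The arguments and attacks of \cite{YMR} suffice to represent every finite PDT. Only the preference has to change. The progress preference does so without choosing a linearisation. The anchored preference also makes grounded acceptance of arguments coincide with sceptical acceptance under stable semantics.

\section{On the Limits of Representation}\label{sec:limits}

\subsection{Context-Independent Preferences}

Whether a sequence is a run depends on defaults that do not occur in it. We now determine when such dependence on the rest of the theory can be avoided.

For $X\subseteq D$, the \emph{subtheory} $T|X$ has defaults $X$, the same facts, and the restricted priority. Its arguments are $Args(X)$. An \emph{assignment} on a class of PDTs closed under subtheories gives a preference $\prec_T$ to each member $T$. It is \emph{exact} iff each $\prec_T$ is exact for $T$. It is \emph{context-independent} iff $\prec_{T|X}$ is always the restriction of $\prec_T$ to $Args(X)$. This adapts Dung's axiom of that name \cite{Dung16}, with the facts held fixed.

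\subsubsection{Local Extensions}

Let $E$ be deductively closed and $R:=NBD(E)$. We call $E$ a \emph{local extension} of $T$ iff it is an extension of $T|X$ whenever $R\subseteq X\subseteq D$ and $|X-R|\leq1$. So a local extension withstands the excluded defaults one at a time. In each of these subtheories its set of non-blocked defaults is again $R$. Every extension is local, since its generating run lies in $R$ and the linearisation can be restricted.

\begin{lem}\label{lem:local}
A class of finite PDTs closed under subtheories has an exact context-independent assignment iff every local extension of every member is an extension of that member.
\end{lem}
\begin{proof}
($\Rightarrow$) Let $E$ be a local extension of $T$, and $R:=NBD(E)$. By exactness and Lemma \ref{lem:closure}, $Args(R)$ is stable, with conclusion set $E$, in $T|R$ and in each $T|(R\cup\set{d})$. By context independence it is conflict-free in $T$. If $B\notin Args(R)$, then a minimal subargument of $B$ outside $Args(R)$ is an argument of some $T|(R\cup\set{d})$. It is defeated there by a member of $Args(R)$, and hence also in $T$. So $Args(R)$ is stable in $T$, and exactness makes $E$ an extension.

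($\Leftarrow$) For arguments $A,B$ let $U:=DR(A)\cup DR(B)$. Put $A\prec B$ iff $Cn(DR(A))$ is consistent, $Conc(B)$ belongs to every extension of $T|U$, and $Conc(A)$ does not. This is asymmetric and context-independent. It suffices to show that its stable conclusion sets are exactly the local extensions.

Let $E$ be local and $R:=NBD(E)$. By Lemma \ref{lem:extension} for $T|R$, the set $Args(R)$ has conclusion set $E$ and no internal attacks. Let $B\notin Args(R)$. A minimal subargument $L$ of $B$ outside $Args(R)$ is a link, with some top rule $d$, and is an argument of $T|X$ for $X:=R\cup\set{d}$. Lemma \ref{lem:extension} for $T|X$ gives an $A$ with $DR(A)=R$ that concludes $\overline{cons(d)}$. For $A$ and $L$ we have $U=X$, and the extension $E$ of $T|X$ omits $cons(d)$. So $A\not\prec L$, and $Args(R)$ is stable.

Conversely, let $S$ be stable and $E:=Conc(S)$. If some $A\in S$ concluded $\bot$, it would have a link $L\in S$, and $[A\to\overline{Conc(L)}]\in S$ would defeat $L$. So $E$ is consistent, and $S=Args(R)$ for $R:=NBD(E)$. Each $d\in R$ can be applied to a member of $S$, so $E=Cn(R)$. We claim:
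\begin{equation}\label{eq:saturate}
\text{if $Y\subseteq R$ and no member of $R$ is active at $Y$, then $Cn(Y)=E$.}
\end{equation}
Indeed $Cn(Y)\subseteq E$. So for $d\in R$ we have $\neg cons(d)\notin Cn(Y)$, and $ante(d)\in Cn(Y)$ implies $cons(d)\in Cn(Y)$. Induction on arguments then gives $Conc(S)\subseteq Cn(Y)$.

By (\ref{eq:saturate}), $E$ is the extension of $T|R$. Let $d\notin R$ and $X:=R\cup\set{d}$. Again by (\ref{eq:saturate}), it remains to find a terminal run of $T|X$ that avoids $d$. If $ante(d)\notin E$, every run avoids $d$. Otherwise Lemma \ref{lem:extension} for $T|R$ gives $C\in S$ with $DR(C)=R$ that concludes $ante(d)$. The link $L:=[C\Rightarrow cons(d)]$ is defeated by some $A\in S$, necessarily on $L$ itself. Here $U=X$, and $Cn(DR(A))$ is consistent. If $cons(d)$ were in every extension of $T|X$, then $Conc(A)$ would be in none, and we would have $A\prec L$. So some extension of $T|X$ omits $cons(d)$, and its run avoids $d$.
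\end{proof}

\subsubsection{The Classification Theorem}

A PDT is \emph{over} a finite poset $P$ iff its priority is isomorphic to an induced suborder of $P$. Recall that $P$ is an \emph{interval order} iff $x<e$ and $x'<e'$ together imply $x<e'$ or $x'<e$. Equivalently, the order of Example \ref{eg:two_plus_two} is not an induced suborder of $P$ \cite{Fishburn70}.

\begin{thm}\label{thm:classification}
(The Classification Theorem) Let $P$ be a finite poset.
\begin{enumerate}
\item The class of PDTs over $P$ has an exact context-independent assignment iff
\begin{equation}\label{eq:star}
|\set{u\in P\mid a<u\text{ or }b<u}|\leq1\quad\text{for all distinct incomparable }a,b\in P.
\end{equation}
\item The class of PDTs over $P$ whose defaults are prerequisite-free has an exact context-independent assignment iff $P$ is an interval order.
\end{enumerate}
\end{thm}
\begin{proof}
By Lemma \ref{lem:local}, we must decide when all local extensions are extensions.

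\textbf{Part 1, necessity.} Suppose that $a,b$ are incomparable, and that each of two distinct elements $u,v$ lies above $a$ or $b$. If each of $a,b$ lies below one of $u,v$, we can name $u,v$ so that (I) below holds. Otherwise we can name $a,b$ so that (II) holds.
\begin{itemize}
\item[(I)] $b<u$ and $a<v$.
\item[(II)] $b<u$ and $b<v$, while $a$ is below neither.
\end{itemize}
Take no facts, the induced order on these four elements, and the defaults
\[
a:=(\top\Rightarrow p),\quad b:=(\top\Rightarrow q),\quad u:=(p\Rightarrow\neg q),\quad
v:=\begin{cases}(q\Rightarrow\neg p)&\text{in (I),}\\(\top\Rightarrow\neg p)&\text{in (II).}\end{cases}
\]
Case (I) adapts the kind of example used for modular orders in \cite{Chen23,Pardo25}.

Let $E:=Th(\set{p,q})$, so $R=\set{a,b}$ and $E$ is the extension of $T|R$. In $T|\set{a,b,u}$, any linearisation with $a<^+b$ has terminal run $(b,a)$. In $T|\set{a,b,v}$ we obtain the terminal run $(a,b)$, by taking $b<^+a$ in case (I) and by making $a$ greatest in case (II). So $E$ is local.

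A run of $T$ generating $E$ would be $(a,b)$ or $(b,a)$. The first is impossible, since $u$ is active at $\set{a}$ and $b<u$. The second is impossible in case (I), since $v$ is active at $\set{b}$ and $a<v$. It is impossible in case (II), since $v$ is active at $\es$ and $b<v$. So $E$ is not an extension.

\textbf{Part 1, sufficiency.} Condition (\ref{eq:star}) passes to the priority of any $T$ over $P$. We first describe this priority. Let $I$ be the set of defaults that are incomparable with some other default. Each member of $I$ has at most one strict upper bound. If distinct $a,a'\in I$ both have one, then they are incomparable, as otherwise the lower would have two. By (\ref{eq:star}) their upper bounds coincide. So at most one default $u$ lies above a member of $I$. If there is none, omit $u$ in what follows.

Put $Q:=I\cup\set{u}$ and $H:=D-Q$. Members of $H$ are comparable with all defaults and lie above no member of $I$. Hence $H$ is a chain lying below all of $Q$. Every comparability within $Q$ has the form $a<u$.

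Let $E$ be local and $R:=NBD(E)$. We claim that \emph{all terminal runs of $T|R$ apply the same members of $H$, and have the same closure $Cn$ just before each such application.} As $Cn(R)=E$, a default of $T|R$ is active exactly when its antecedent has been derived and its consequent has not. From a given closure, a run applies members of $Q\cap R$ until none is active. Whatever their order, it reaches the least deductively closed superset that contains $cons(d)$ whenever it contains $ante(d)$, for $d\in Q\cap R$. It then applies the greatest active member of the chain $H\cap R$, if there is one. Neither outcome depends on the linearisation, so the claim follows by induction.

Put $X:=R\cup\set{u}$, and take a linearisation of $T|X$ whose terminal run $\tau\subseteq R$ generates $E$. Order $D$ by placing $H$ lowest, then $Q-X$ in any order, and then $Q\cap X$ in the order just chosen. This is a linearisation $<^+$ of $<$ that extends the chosen order on $X$.

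Suppose that $\tau$ applies $x$ at a stage where some $e$ with $x<^+e$ is active. Then $e\notin X$, which forces $x\in H$ and hence $x<e$. Take a terminal run $\tau'$ of $T|(R\cup\set{e})$ generating $E$. Both $\tau$ and $\tau'$ lie in $R$, so both are terminal runs of $T|R$. By the claim, $\tau'$ also applies $x$ while $e$ is active, contradicting $x<e$. Finally, no default of $D$ is active at $\tau$, by the definition of $R$ and because $Cn(\tau)=Cn(R)=E$. So $\tau$ is the terminal run of $<^+$, and $E$ is an extension.

\textbf{Part 2, necessity.} If $P$ is not an interval order, then $T_1$ is over $P$. The set $Th(\set{p,q})$ is not an extension of $T_1$, but it is local. Indeed, $x_2<^+y_1<^+x_1$ gives the terminal run $(x_1,x_2)$ of $T_1|\set{x_1,x_2,y_1}$, and the case of $y_2$ is symmetric.

\textbf{Part 2, sufficiency.} Let $E$ be local and $R:=NBD(E)$. Add to $<$ every pair $(e,x)$ with $e\notin R$, $x\in R$ and $x\not<e$. Suppose this creates a cycle, and take one with the fewest added pairs. List these in order as $(e_1,x_1),\ldots,(e_k,x_k)$, so that $x_i<e_{i+1}$ with indices modulo $k$. Since $x_1\not<e_1$, we have $k\geq2$. From $x_1<e_2$, $x_2<e_3$ and $x_2\not<e_2$, the interval property gives $x_1<e_3$. This removes an added pair from the cycle, a contradiction. So the enlarged relation has a linearisation $<^+$. Let $\tau$ be its terminal run.

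Suppose $\tau$ has a first entry $e\notin R$, and let $Y\subseteq R$ be the set of earlier entries. As $e$ is prerequisite-free and active at $Y$, we have $\neg cons(e)\in E-Cn(Y)$. Take a terminal run $\tau'\subseteq R$ of $T|(R\cup\set{e})$ generating $E$. It has a first entry $x$ with $cons(x)\notin Cn(Y)$. Since $Cn(Y)\subseteq E$, this $x$ is active at $Y$. So $x<^+e$, and hence $x<e$ by construction. The closure of the entries of $\tau'$ before $x$ lies in $Cn(Y)$. Thus $e$ is active when $\tau'$ applies $x$, a contradiction.

Therefore $\tau\subseteq R$. Every $d\in R$ is prerequisite-free, is inactive at $\tau$, and has $\neg cons(d)\notin Cn(\tau)$. Hence $cons(d)\in Cn(\tau)$, and $Cn(\tau)=Cn(R)=E$.
\end{proof}

Chains and antichains satisfy (\ref{eq:star}), but two priority levels with two defaults each already violate it. So the dependence on context in Section \ref{sec:rep} cannot be removed.

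\subsection{Infinitely Many Defaults}\label{sec:infinite}

For infinite $D$, we generalise Brewka's construction as follows. Choose a linearisation with no infinite ascending chain, so that every nonempty set of defaults has a greatest element. Apply the greatest active default at each ordinal stage, taking unions at limits, until none is active. In this setting even a change of arguments and attacks does not help.

\begin{thm}\label{thm:infinite}
There is a countable PDT $T_\infty$, with no facts, prerequisite-free defaults and no priority chain of three elements, that has the following property. For no countable argumentation framework and no map $c$ from its arguments to sentences are the extensions of $T_\infty$ exactly the sets $Th(c(S))$ with $S$ stable. The same holds with ``preferred'' or ``complete'' in place of ``stable''.
\end{thm}
\begin{proof}
For each finite sequence $s$ of natural numbers take an atom $p_s$ and defaults $x_s:=(\top\Rightarrow p_s)$ and $y_s:=(\top\Rightarrow\neg p_s)$. The only priorities are $x_s<y_t$, where $t$ extends $s$ by one entry. For a set $X$ of sequences let
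\[
Lit(X):=\set{p_s\mid s\in X}\cup\set{\neg p_s\mid s\notin X}.
\]
A linearisation $<^+$ generates $Th(Lit(X))$ for $X=\set{s\mid y_s<^+x_s}$.

Let $X$ be a tree, that is, a set closed under prefixes. We claim that $Th(Lit(X))$ is an extension iff $X$ has no infinite branch. A branch $s_0,s_1,\ldots$ would force the infinite ascending chain $x_{s_0}<^+y_{s_1}<^+x_{s_1}<^+y_{s_2}<^+\cdots$. If there is no infinite branch, we can well-order $X$ so that every node comes after its children. List the defaults from the greatest downwards in three well-ordered blocks: the $y_s$ with $s\notin X$; then $x_s$ immediately followed by $y_s$, for $s\in X$ in the chosen order; then the $x_s$ with $s\notin X$. This linearises $<$ and generates $Th(Lit(X))$.

Suppose that a framework and a map $c$ as in the statement exist. Let $\mathcal B$ be its set of stable extensions in the stable case, and its set of complete extensions in the other two cases. Since each complete extension lies in a preferred one, in all three cases a tree $X$ has no infinite branch iff
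\[
(\exists S\in\mathcal B)\ \ Lit(X)\subseteq Th(c(S)).
\]
Give sets of arguments and sets of sequences the product topology. The set $\mathcal B$ is Borel, because its definition quantifies only over countably many arguments. For each sentence $\phi$, the set $\set{S\mid\phi\in Th(c(S))}$ is open, by the compactness theorem. Hence the trees with no infinite branch form the projection of a Borel set, that is, an analytic set.

However, the set of trees on $\mathbb N$ that have an infinite branch is complete analytic \cite[Theorem 27.1]{Kechris}, so its complement in the space of trees is not analytic. This is a contradiction.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Every finite PDT has an exact ASPIC$^+$ semantics in which preferred and stable extensions coincide and all complete extensions are rational (Theorem \ref{thm:main}). The grounded extension can also be made equal to the set of sceptically accepted arguments (Theorem \ref{thm:anchored}). Our preferences refer to Brewka's construction, and they are neither monotone nor context-independent. Theorems \ref{thm:monotone} and \ref{thm:classification} show that every exact assignment for all finite PDTs must give up both properties.

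\subsection{Related Work}

The translation of defaults into rules, the sets $Args(NBD(E))$, and the idea that a preference should reflect the order in which defaults are applied are due to Young, Modgil and Rodrigues \cite{YMR}. They merge all application orders into one order on rules, which loses the dependence between different conflicts. We let each argument display an application order of its own.

Liao, Oren, van der Torre and Villata \cite{Liao19} study the greedy construction for totally ordered rules between literals. Pardo and Stra\ss er \cite{PS24} treat modular orders and also non-normal defaults, which we do not consider. They already report problems in earlier translations, and we claim no priority for the observation that such translations can fail on total orders.

The closest later work is \cite{Chen23,Pardo25}, which approximates PDL over modular orders within Dung's theory of attack relation assignments. Defining conflicts by reference to PDL itself goes back to that work, as does the tension between PDL and Dung's axioms. Theorem \ref{thm:main} gives both directions of the correspondence, for all finite partial orders and with classical strict rules. Theorem \ref{thm:classification} gives, for our form of context independence, a necessary and sufficient condition on the priority order.

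For prerequisite-free defaults, the gap between local extensions and extensions parallels that between Pareto-optimal and completion-optimal database repairs \cite{SCM12}. These repairs are known to coincide when the priority comes from numerical scores \cite{LK17}, and such priorities are interval orders. Bienvenu and Bourgaux \cite{BB20} show that the stable extensions of their translation are the Pareto-optimal repairs. Example \ref{eg:two_plus_two} exploits the same gap.

\subsection{Future Work}

The context-independent preference in Lemma \ref{lem:local} is only shown to be asymmetric. It remains to decide whether Theorem \ref{thm:classification} is unchanged when preferences must be transitive and reasonable. It would also be useful to extend Theorem \ref{thm:main} to non-normal defaults, and to turn the progress preference into a dialogue protocol in which agents strengthen their positions by continuing a run.

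\end{document}
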